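# Optimizing the Sharpe Ratio of the Total Reward: Bandits Are Learnable Almost Everywhere but Not Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpe ratio (SR) bandit algorithms look for the arm whose one-step reward has the best ratio of mean to volatility. We ask how large the SR of the *total* reward of $n$ plays can be, and whether this optimum can be learned. Settling on one arm gives order $\sqrt n$. For rewards in $[0,1]$ and at least two different means, switching between arms gives order $n$. If no arm is discrete, the optimum is $(1+o(1))\,n\mu_*/(L+h)$, where $\mu_*$ is the largest mean, $L$ is the regularization term and $h$ is a constant of the instance. We propose an algorithm called `RTS` and prove that one policy can attain the optimum at all such instances with $\mu_*\in M$ if and only if $M$ is meagre. The optimum is therefore learnable for Lebesgue-almost every $\mu_*$ but not for every $\mu_*$, although any fraction $1-\epsilon$ of it is learnable everywhere. We also determine the cost in expected reward. Optimality almost everywhere is compatible with regret $O(R_n)$ exactly when $\sum_n\sqrt{\log n}/(\sqrt n\,R_n)<\infty$. With regret $n^\beta$, $1/2<\beta<1$, the smallest Hausdorff dimension of the set of exceptional means is $2(1-\beta)$.

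## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses one of $K$ arms and collects a random reward. Risk-aware versions also account for the variability of what is collected. A fund that reports monthly cares about fluctuations between periods. A saver with a fixed retirement date cares about the uncertainty of the final balance.

The SR is a standard way to weigh return against risk. Khurshid et al. (2024) define the regularized SR of a random variable $Y$ as $\mathbb E[Y]/(L+\sqrt{\operatorname{Var}Y})$, and their algorithms seek the arm that is best for this ratio or its squared variant. We apply their definition to the final balance. The best arm then ceases to be the right benchmark, because later choices can offset earlier luck. Our question is whether a player who does not know the arms can match one who does.

### 1.1 Main Technical Challenges

- To make the variance of the total small, the player must aim at a target. A target that follows the sample mean has variance of order $n$, which cancels the gain. Independent runs must therefore select the same target.
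- The optimal SR depends on the limiting variance, so this variance must be matched up to $o(1)$. Steering by the means alone leaves an error of constant order.
- A policy can perform very well at any one instance. A lower bound must therefore constrain the whole set of instances at which it performs well, across all horizons.

### 1.2 Related Work

**On SR bandits:** Cassel et al. (2023) treat the SR as a functional of the empirical reward distribution. Following Khurshid et al. (2024), sub-Gaussian arms were studied by Khurshid et al. (2025) and Thompson sampling by Shah et al. (2025). Chang (2026) proves asymptotic optimality for a class of criteria that includes the SR. In these works, risk is the dispersion of individual rewards, and the algorithms settle on one arm.

**On the risk of the total reward:** Dynamic strategies are known to raise measured SRs (Goetzmann et al., 2007; Cvitanić et al., 2008). Mannor and Tsitsiklis (2011) study the complexity of optimizing the mean and variance of the total reward in a known model. Vakili and Zhao (2015) give initial bandit results for the mean-variance of the total reward. Chen et al. (2022) show that the average reward of two arms can be steered to any value between their means. They also use a switching rule with known mean values, and our steering rule has the same form. Chen and Lu (2026) and Wang et al. (2026) study worst-case trade-offs between regret and the variability of pull counts. We know of no earlier characterization of the instances at which the optimal SR of the total can be learned, or of the regret this requires.

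**On rounding and exceptional sets:** Rounding an estimate so that independent runs agree is the basic device of replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023). There the runs share a random seed, whereas here the seed would contribute to the variance. Selecting the first rational in a confidence interval goes back to Cover (1973), and Dembo and Peres (1994) give topological criteria for testing. Le Cam (1953) showed that superefficiency is confined to null sets. This does not conflict with our results, since our policies accept a bias much larger than $n^{-1/2}$ per play. Theorems 5 and 6 are modelled on the theorems of Khintchine and Jarník in Diophantine approximation.

### 1.3 Contributions and organisation

- In Sections 2 and 3, we formulate the problem and find the optimal SR to first order.
- In Section 4, we propose `RTS` and bound its regret and variance.
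- In Section 5, we characterize the sets of means on which the optimum can be learned.
- In Section 6, we determine the regret needed to keep the variance of the total bounded.

The resulting picture is as follows.

| Variance bounded for | Least regret |
|---|---|
| one known value of $\mu_*$ | $\Theta(\sqrt{n\log n})$ |
| almost every $\mu_*$ | $\sqrt n\,(\log n)^{3/2+o(1)}$ |
| all $\mu_*$ outside a set of dimension $s\in(0,1)$ | $n^{1-s/2+o(1)}$ |
| every $\mu_*$ | $\epsilon n$ for any $\epsilon>0$, but not $o(n)$ |

## 2 Problem Formulation

An *instance* consists of $K\ge2$ laws $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_i$ that are not all equal and variances $\sigma_i^2$. Write
$$\mu_*=\max_i\mu_i,\qquad \mu_-=\min_i\mu_i,\qquad \bar\mu=\frac{\mu_*+\mu_-}2,\qquad \Delta=\mu_*-\mu_->0 .$$
The instance is *non-discrete* if no $\nu_i$ is concentrated on a countable set. The uniform, truncated Gaussian and truncated gamma arms used by Khurshid et al. (2024) are of this kind.

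The rewards $X_i(t)\sim\nu_i$ are independent. A policy $\pi$ is given the horizon $n$, may randomize, and sees only the rewards of the arms it plays. Its total reward after $t$ plays is $S_t$. Limits are taken as $n\to\infty$ with the instance fixed, and implied constants may depend on the instance.

### 2.1 Regret and efficiency

Fix $L\ge0$, with $L>0$ if some arm is constant. The SR and the regret of $\pi$ are
$$\gamma_\pi(n)=\frac{\mathbb E[S_n]}{L+\sqrt{\operatorname{Var}S_n}},\qquad \mathcal R_\pi(n)=n\mu_*-\mathbb E[S_n].$$
Let $\gamma^*(n)=\sup_\pi\gamma_\pi(n)$, where the supremum includes policies tailored to the instance. We call $\pi$ **efficient** at an instance if $\gamma_\pi(n)/\gamma^*(n)\to1$.

Our lower bounds hold even when only one parameter is unknown. Take an instance in which arm 1 alone has the largest mean and $\sigma_1>0$. Keep the other arms, and replace $\nu_1$ by the law with density
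$$p_z(x)=1+\frac{(z-\mu_1)(x-\mu_1)}{\sigma_1^2}$$
with respect to $\nu_1$. This law has mean $z$. Let $I$ be a nondegenerate closed interval centred at $\mu_1$, so short that $p_z\ge1/2$ and arm 1 remains best for all $z\in I$. We call this family of instances a **segment**. If the original instance is non-discrete, so is every member.

### 2.2 Benchmarks

Suppose $\sigma_i>0$ and a policy plays arms other than $i$ only $o(\sqrt n)$ times in expectation. Then $S_n$ is within $o(\sqrt n)$ in $L^1$ of $\sum_tX_i(t)$, whose mean absolute deviation has order $\sqrt n$. Hence $\gamma_\pi(n)=O(\sqrt n)$. This covers every algorithm with logarithmic regret relative to a unique, non-constant best-SR arm.

## 3 Residual Volatility and the Optimal SR

Two arms with different means suffice to hold the total near a target.

**Lemma 1.** *Let $g,a>0$, $c\in[\mu_-+g,\mu_*-g]$ and $y\in[N\mu_-+a,N\mu_*-a]$. At time $t+1\le N$, play a fixed arm of mean $\mu_*$ if $S_t<y-c(N-t)$, and a fixed arm of mean $\mu_-$ otherwise. Then, for $x\ge0$,*
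$$\mathbb P(|S_N-y|>1+x)\le g^{-2}e^{-4gx}+2e^{-2a^2/N}.$$
*In particular, $\mathbb E(S_N-y)^4\le C(g)+2N^4e^{-2a^2/N}$, where $C(g)$ depends only on $g$.*

With $X_i\sim\nu_i$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$, define
$$H_0(x)=|x|,\qquad H_k(x)=\min_i\|H_{k-1}(x-X_i)\|_2 .\tag{1}$$
By backward induction, $H_k(x)=\min_\pi\|S_k-x\|_2$. Thus $H_k$ is 1-Lipschitz and attains its minimum $h_k$ on $[0,k]$. Moreover, $h_k=\min_\pi\sqrt{\operatorname{Var}S_k}$.

**Lemma 2.** *The sequence $h_k$ is nondecreasing and has a finite limit $h\ge\min_i\sigma_i$. At a non-discrete instance, if $m_j\to\infty$ and $H_{m_j}(x_j)\to h$, then $H_{m_j}(x_j+z)\to h$ for every $z\in\mathbb R$.*

We call $h$ the *residual volatility*. The second assertion says that a bounded steering error can be corrected at no asymptotic cost. Both lemmas are proved in Appendix A.

**Theorem 1 (Optimal SR).** *At a non-discrete instance,*
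$$\gamma^*(n)=(1+o(1))\,\frac{n\mu_*}{L+h}.$$
*A policy is efficient there if and only if $\mathcal R_\pi(n)=o(n)$ and $\operatorname{Var}S_n\to h^2$.*

*Proof.* See Appendix C. ∎

Accordingly, we call a policy **steady** at an instance if $\operatorname{Var}S_n=O(1)$ and, when the instance is non-discrete, $\operatorname{Var}S_n\to h^2$. A steady policy with regret $o(n)$ is efficient at a non-discrete instance. At any other instance, such as a Bernoulli one, its SR still has the optimal order $n$.

For lower bounds we use a much weaker property. A policy is **weakly steady** if $\operatorname{Var}S_n=O(n^{1-\epsilon})$ for some $\epsilon>0$.

**Remark 1.** The same two conditions characterize efficiency for the regularized square SR $(\mathbb ES_n)^2/(L+\operatorname{Var}S_n)$ and the SR-like ratio $\mathbb ES_n/(L+\operatorname{Var}S_n)$, by the same proof. Our results on efficiency therefore hold for all three ratios of Khurshid et al. (2024).

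## 4 Maximizing SR: `RTS`

### 4.1 `RTS` Algorithm

`RTS` (round, then steer) estimates $\mu_*$, rounds the estimate down to a value $\tau$, and steers the total to $n\tau$. Put
$$w_n=2\sqrt{\frac{\log n}{n}},\quad s_0=\lceil n^{1/3}\rceil,\quad s_1=\lceil n/2\rceil,\quad m=\lceil\log n\rceil,\quad t_0=Ks_0+s_1 .$$

> **Algorithm 1: `RTS`**
>
> **Input:** $K$, $n$, and a rounding rule $\rho_n:[0,1]^2\to[0,1]$.
>
> 1. Play each arm $s_0$ times, obtaining empirical laws $\hat\nu_i$. Let $i_+$ and $i_-$ have the largest and smallest sample means, and let $c$ be the average of these two sample means.
> 2. Play $i_+$ another $s_1$ times. Let $\hat\mu$ be the average of these rewards, and set $\tau=\rho_n(\hat\mu,c)$.
> 3. Compute $\hat H_0,\dots,\hat H_m$ from (1) with the laws $\hat\nu_i$. Let $\hat x$ be the least minimizer of $\hat H_m$ in $[0,m]$.
> 4. For $t_0\le t<n-m$, play $i_+$ at time $t+1$ if $S_t<n\tau-\hat x-c(n-m-t)$, and play $i_-$ otherwise.
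> 5. For $n-m\le t<n$, play at time $t+1$ an arm attaining the minimum that defines $\hat H_{n-t}(n\tau-S_t)$.

Ties between arms are broken by index. For the finitely many $n$ with $t_0+m\ge n$, the algorithm plays arbitrarily. The likely values of $(\hat\mu,c)$ form the box
$$\mathcal B_n=\{(u,c):|u-\mu_*|\le w_n,\ |c-\bar\mu|\le n^{-1/8}\}\cap[0,1]^2.$$

**Theorem 2 (Bound).** *Fix an instance and numbers $\tau_n$ with $\liminf\tau_n>\bar\mu$. Suppose that $\tau_n\le\rho_n\le\mu_*-2w_n$ on $\mathcal B_n$ for all large $n$. Then*
$$\mathcal R_{\tt RTS}(n)\le n(\mu_*-\tau_n)+O(1).$$
*If $\rho_n$ is also constant on $\mathcal B_n$ for all large $n$, then `RTS` is steady.*

*Proof.* See Appendix B. ∎

### 4.2 Rounding to a grid

Let $G_n\subset[0,1]$ be a finite set that meets every closed subinterval of length $d_n$, where $d_n\to0$. The *grid rule* takes $\rho_n(u,c)$ to be the largest point of $G_n$ not exceeding $u-3w_n$, or $0$ if there is none. For large $n$, its values on $\mathcal B_n$ lie in $[\mu_*-4w_n-d_n,\ \mu_*-2w_n]$. At every instance, Theorem 2 therefore gives
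$$\mathcal R_{\tt RTS}(n)\le n(d_n+4w_n)+O(1).\tag{2}$$
It also shows that `RTS` is steady whenever
$$G_n\cap[\mu_*-4w_n,\ \mu_*)=\emptyset\quad\text{for all large }n.\tag{3}$$

## 5 Learnable Instances

A set is *meagre* if it is a countable union of nowhere dense sets. A meagre subset of an interval can have full Lebesgue measure. By Baire's theorem, it cannot be the whole interval.

**Theorem 3 (Learnability).**

*(a) For each $\epsilon\in(0,1)$, one policy is steady at every instance and has regret at most $\epsilon n\mu_*+O(1)$. Hence $\liminf\gamma_\pi(n)/\gamma^*(n)\ge1-\epsilon$ at every non-discrete instance.*

*(b) Let $M\subset(0,1)$. A policy that is efficient at every non-discrete instance with $\mu_*\in M$ exists if and only if $M$ is meagre.*

*(c) Fix any policy and any segment. For all $z\in I$ outside a meagre set, either the regret is not $o(n)$, or $\operatorname{Var}S_n>\sigma_1^2n/16$ for infinitely many $n$.*

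*Proof.* See Appendix D. ∎

Thus part (a) fails for $\epsilon=0$. By part (c), a policy with sublinear regret throughout a segment falls back to an SR of $O(\sqrt n)$ infinitely often, at a dense set of instances.

On the other hand, every Borel probability measure on $(0,1)$ is carried by a meagre set. So for any prior on non-discrete instances, some policy is efficient with prior probability one.

## 6 Regret of Steady Policies

We first consider a player who knows $\mu_*$.

**Theorem 4 (Known mean).** *Given $\mu_*$, some policy is steady with regret at most $4\sqrt{n\log n}+O(1)$. If the arm of largest mean is unique and not constant, every policy that is weakly steady at the instance has regret $\Omega(\sqrt{n\log n})$ there.*

*Proof.* See Appendix E. ∎

Learning costs a further logarithmic factor, according to the following zero–one law.

**Theorem 5 (Regret).** *Let $R_n>0$, with $R_n/n$ nonincreasing and tending to zero. Consider the series*
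$$\sum_{n\ge3}\frac{\sqrt{\log n}}{\sqrt n\,R_n}.\tag{4}$$

*(a) If (4) converges, `RTS` with dyadic grids has regret at most $(1+o(1))R_n$ at every instance. There is a Lebesgue-null set $E$ such that it is steady at every instance with $\mu_*\notin E$.*

*(b) If (4) diverges, then for every policy and every segment, the set of $z$ at which the policy is weakly steady with regret $O(R_n)$ is Lebesgue-null.*

*Proof.* See Appendix F. ∎

For example, regret $O\big(\sqrt n(\log n)^{3/2}(\log\log n)^p\big)$ permits efficiency almost everywhere if $p>1$. If $p\le1$, even variance $O(n^{0.99})$ is possible only on a null set.

A larger regret budget shrinks the exceptional set at an exact rate.

**Theorem 6 (Exceptional set).** *Let $R_n=n^\beta$ with $1/2<\beta<1$. The set $E$ in Theorem 5(a) can be taken to have Hausdorff dimension at most $2(1-\beta)$. For every policy and every segment, the set of $z$ at which the policy is not weakly steady, or its regret is not $O(n^\beta)$, has Hausdorff dimension at least $2(1-\beta)$.*

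*Proof.* See Appendix G. ∎

## 7 Conclusion and Future work

The optimal SR of the total reward grows linearly in the horizon. For non-discrete arms it can be learned, with its exact constant, precisely on meagre sets of best means. The series (4) determines the regret needed to learn it almost everywhere. The high SR comes from giving up gains above a target, so these results also show how far this score can be raised without earning more.

Our guarantees are asymptotic and use the horizon. For discrete arms we obtain the optimal order and the same regret thresholds, but not the optimal SR constant. Finding that constant and treating unbounded rewards remain open.

## Appendix A Proof of Lemma 1 and Lemma 2

**Lemma 1.** Let $D_t=y-c(N-t)-S_t$, so that $|D_{t+1}-D_t|\le1$. Write $X_+(t)$ for the rewards of the arm of mean $\mu_*$. The event $D_N>1+x$ can occur in two ways.

If $D_t>0$ for all $0\le t\le N$, that arm is always played, and $\sum_{t\le N}X_+(t)<N\mu_*-a$. By Hoeffding's inequality, this has probability at most $e^{-2a^2/N}$.

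Otherwise, let $N-k-1$ be the last time at which $D_t\le0$. Then $D_{N-k}\le1$, so $k\ge1$. The last $k$ plays use that arm, and $\sum_{t=N-k+1}^N(c-X_+(t))>x$. For fixed $k$, this inequality has probability at most
$$e^{-2(x+gk)^2/k}\le e^{-4gx}e^{-2g^2k}.$$
The sum over $k\ge1$ is at most $e^{-4gx}/(2g^2)$.

The event $D_N<-1-x$ is treated in the same way with the other arm. Since $|S_N-y|\le N$, integrating the tail gives the moment bound. ∎

**Lemma 2.** By (1), $h_k\ge h_{k-1}$ and $h_1=\min_i\sigma_i$. Lemma 1 with $c=\bar\mu$, $g=\Delta/2$, $y=N\bar\mu$ and $a=N\Delta/2$ shows that $h_N$ is bounded.

Now let the instance be non-discrete. Call a sequence $(m_j,x_j)$ *minimizing* if $m_j\to\infty$ and $H_{m_j}(x_j)\to h$. Define
$$\Phi(z)=\sup\ \limsup_j H_{m_j}(x_j+z),$$
where the supremum is over minimizing sequences. Then $\Phi$ is 1-Lipschitz and $\Phi(0)=h$. Since $H_k\ge h_k\to h$, it suffices to prove that $\Phi\le h$.

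Suppose that $\Phi^*=\max_{|z|\le B}\Phi(z)>h$ for some $B$. Let $z_0\ne0$ be a maximizer of least absolute value. A diagonal choice gives a minimizing sequence with $H_{m_j}(x_j+z_0)\to\Phi^*$. Passing to a subsequence, we may assume that one arm $i$ attains the minimum in (1) at every $(m_j,x_j)$. Then
$$\mathbb E\big[H_{m_j-1}(x_j-X_i)^2-h_{m_j-1}^2\big]=H_{m_j}(x_j)^2-h_{m_j-1}^2\to0,\tag{5}$$
and the integrand is nonnegative.

Let $y$ belong to the support $T$ of $\nu_i$, and let $\epsilon>0$. If $H_{m_j-1}(x_j-y)\ge h+2\epsilon$, the integrand is at least $\epsilon^2$ on the event $|X_i-y|\le\epsilon$. This event has positive probability, so (5) allows only finitely many such $j$. Thus $(m_j-1,x_j-y)$ is minimizing for every $y\in T$. Consequently, for every $x$,
$$\limsup_jH_{m_j-1}(x_j+z_0-x)\le\phi(x):=\inf_{y\in T}\Phi(z_0+y-x).$$

Taking $y=x$ shows that $\phi\le\Phi^*$ on $T$. All but countably many $x\in T$ are limits of points of $T$ from both sides. For such an $x$, some $y\in T$ satisfies $|z_0+y-x|<|z_0|$, and so $\phi(x)<\Phi^*$. These points have positive $\nu_i$-probability because the instance is non-discrete.

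By the Lipschitz property, the functions $x\mapsto H_{m_j-1}(x_j+z_0-x)$ are uniformly bounded on $[0,1]$. Equation (1) and the reverse Fatou lemma now give
$$(\Phi^*)^2\le\limsup_j\mathbb E\big[H_{m_j-1}(x_j+z_0-X_i)^2\big]\le\mathbb E[\phi(X_i)^2]<(\Phi^*)^2,$$
a contradiction. ∎

## Appendix B Proof of Theorem 2

**Estimation.** Let $F_i$ and $\hat F_i$ be the distribution functions of $\nu_i$ and $\hat\nu_i$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|F_i-\hat F_i\|_\infty>\epsilon)\le2e^{-2s_0\epsilon^2}$. Let
$$\mathcal G=\Big\{\max_i\|F_i-\hat F_i\|_\infty\le n^{-1/8},\quad|\hat\mu-\mu_{i_+}|\le w_n\Big\}.$$
Using Hoeffding's inequality for Step 2, we get
$$\mathbb P(\mathcal G^c)\le2Ke^{-2n^{1/12}}+2n^{-4}=O(n^{-4}).$$
On $\mathcal G$, every sample mean in Step 1 is accurate to within $n^{-1/8}$. For large $n$ it follows that $\mu_{i_+}=\mu_*$, $\mu_{i_-}=\mu_-$ and $(\hat\mu,c)\in\mathcal B_n$. In the next two steps we condition on the first $t_0$ plays and assume $\mathcal G$.

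**Steering.** Step 4 is the rule of Lemma 1 with $N=n-m-t_0$ and $y=n\tau-\hat x-S_{t_0}$. We have $N=n/2+O(n^{1/3})$ and $S_{t_0}=n\hat\mu/2+O(n^{1/3})$. Hence
$$N\mu_*-y\ge\tfrac32nw_n-O(n^{1/3}),\qquad y-N\mu_-\ge n\big(\tau_n-\bar\mu-\tfrac12w_n\big)-O(n^{1/3}).$$
For large $n$, the lemma applies with $a=nw_n$ and $g=\Delta/4$, and $e^{-2a^2/N}\le n^{-8}$. Therefore the error
$$Z=n\tau-\hat x-S_{n-m}$$
has conditional fourth moment bounded by a constant.

**The last $m$ plays.** Couple $X_i\sim\nu_i$ and $\hat X_i\sim\hat\nu_i$ by their quantiles. Then
$$\|X_i-\hat X_i\|_2^2\le\mathbb E|X_i-\hat X_i|=\int_0^1|F_i-\hat F_i|\le n^{-1/8}.$$
For any 1-Lipschitz $f$, the norms $\|f(x-X_i)\|_2$ and $\|f(x-\hat X_i)\|_2$ thus differ by at most $W=n^{-1/16}$. Induction in (1) gives $|H_k-\hat H_k|\le kW$.

Let $U_k(x)$ be the root mean squared error of Step 5 under the true laws, when $k$ plays remain and the amount still required is $x$. We claim that $U_k\le\hat H_k+kW$. This holds for $k=0$. If it holds for $k-1$ and arm $i$ is selected, then
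$$U_k(x)=\|U_{k-1}(x-X_i)\|_2\le\|\hat H_{k-1}(x-X_i)\|_2+(k-1)W\le\hat H_k(x)+kW.$$
With $\eta_n=2mW\to0$, we obtain
$$U_m\le H_m+\eta_n,\qquad H_m(\hat x)\le h+\eta_n .$$

**Conclusion.** At time $n-m$, the amount still required is $\hat x+Z$. Removing the conditioning gives
$$\mathbb E(S_n-n\tau)^2\le\mathbb E\big[\mathbf 1_{\mathcal G}\,(H_m(\hat x+Z)+\eta_n)^2\big]+O(n^{-2}).\tag{6}$$
On $\mathcal G$ we have $H_m(\hat x+Z)\le h+\eta_n+|Z|$, so the right side is $O(1)$. Thus $\mathbb ES_n\ge n\mathbb E\tau-O(1)\ge n\tau_n-O(1)$, which is the regret bound.

Suppose that $\rho_n$ equals a constant $\tau_n'$ on $\mathcal B_n$. Then $\tau=\tau_n'$ on $\mathcal G$, so the right side of (6) also bounds $\mathbb E(S_n-n\tau_n')^2\ge\operatorname{Var}S_n$. Hence the variance is bounded.

At a non-discrete instance, Lemma 2 implies that for each fixed $B$,
$$\sup\{H_m(x+z):H_m(x)\le h+\eta_n,\ |z|\le B\}\to h .$$
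Indeed, any violating sequence has a subsequence along which $z$ converges, and the Lipschitz property then contradicts the lemma. By the fourth moment bound, the event $|Z|>B$ contributes $O(B^{-2})$ to (6), uniformly in $n$. Letting $n\to\infty$ and then $B\to\infty$ gives $\limsup\operatorname{Var}S_n\le h^2$. Finally, $\operatorname{Var}S_n\ge h_n^2\to h^2$. ∎

## Appendix C Proof of Theorem 1

For every policy,
$$\frac{\gamma_\pi(n)}{n\mu_*/(L+h_n)}=\frac{\mathbb ES_n}{n\mu_*}\cdot\frac{L+h_n}{L+\sqrt{\operatorname{Var}S_n}},$$
and both factors lie in $[0,1]$. Since $h_n\to h>0$, their product tends to 1 exactly when $\mathcal R_\pi(n)=o(n)$ and $\operatorname{Var}S_n\to h^2$. By Theorem 2, `RTS` with the constant rule $\rho_n=\max\{\mu_*-2w_n,0\}$ has both properties. This proves both assertions. ∎

## Appendix D Proof of Theorem 3

All lower bounds use the following consequence of the argument of Chapman and Robbins (1951). Fix a policy and a segment. Let $v_n(z)$ and $r_n(z)\ge0$ be the variance of $S_n$ and the regret at parameter $z$. Put $b=2/\sigma_1^2$.

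**Lemma 3.** *The functions $v_n$ and $r_n$ are continuous. Let $z<z'$ lie in $I$, and put $\delta=z'-z$. If*
$$\min\{v_n(z),v_n(z')\}\,b\,e^{bn\delta^2}\le n/4,$$
*then $r_n(z')-r_n(z)\ge n\delta/2$.*

*Proof.* The likelihood of the history relative to the parameter $\mu_1$ is a product of at most $n$ bounded factors $p_z(X)$, each continuous in $z$. This gives continuity.

Let $\Lambda$ be the likelihood ratio of the history under $z'$ relative to $z$. Each play of arm 1 contributes a factor whose conditional second moment under $z$ is
$$1+\int\frac{(p_{z'}-p_z)^2}{p_z}\,d\nu_1\le1+b\delta^2 .$$
Other plays contribute the factor 1. Hence $\mathbb E_z\Lambda^2\le e^{bn\delta^2}$. By the Cauchy–Schwarz inequality and $e^x-1\le xe^x$,
$$(\mathbb E_{z'}S_n-\mathbb E_zS_n)^2=\big(\mathbb E_z[(\Lambda-1)(S_n-\mathbb E_zS_n)]\big)^2\le v_n(z)\,bn\delta^2e^{bn\delta^2}.$$
The same holds with $z$ and $z'$ exchanged. So the expected totals differ by at most $n\delta/2$. Since $r_n(z)=nz-\mathbb E_zS_n$, the claim follows. ∎

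**Part (a).** Enumerate the rationals in $[0,1]$. Let $\rho_n(u,c)$ be the first one in
$$\big[\max\{(1-\epsilon)u,c\}+n^{-1/8}+2w_n,\ \ u-3w_n\big],$$
or $0$ if there is none. For $(u,c)\in\mathcal B_n$, this interval lies inside the open interval $J=(\max\{(1-\epsilon)\mu_*,\bar\mu\},\ \mu_*)$. Its endpoints converge to those of $J$, uniformly on $\mathcal B_n$. For large $n$, the rule therefore equals the first rational $q\in J$ throughout $\mathcal B_n$. Apply Theorem 2 with $\tau_n=q$, and then Theorem 1.

**Part (c).** Let
$$Q=\{z\in I:r_n(z)=o(n)\},\qquad V_k=\{z\in I:v_n(z)\le n/(8b)\text{ for all }n\ge k\}.$$
Each $V_k$ is closed. Suppose that $Q\cap V_k$ is dense in an interval $J$. Then $J\subset V_k$. Choose $z<z'$ in $Q\cap J$.

For $n\ge k$, divide $[z,z']$ into steps of length $\delta$ with $e^{bn\delta^2}\le2$. Adding the conclusions of Lemma 3 gives $r_n(z')-r_n(z)\ge n(z'-z)/2$, which contradicts $z'\in Q$. Thus $\bigcup_k(Q\cap V_k)$ is meagre, as required.

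**Part (b).** Suppose that a policy as described exists. Every point of $(0,1)$ is the centre of a segment of non-discrete instances. By Theorem 1 and part (c), $M\cap I$ is meagre for each such segment. Countably many of these intervals cover $(0,1)$, so $M$ is meagre.

Conversely, let $M\subset\bigcup_jC_j$, where the sets $C_j\subset[0,1]$ are nonempty, closed, nowhere dense and increasing. Choose a finite set $G^{(j)}\subset[0,1]\setminus C_j$ that meets every closed subinterval of length $1/j$. Let $j(n)$ be the largest $j\le n$ with $\operatorname{dist}(G^{(j)},C_j)>4w_n$, or $1$ if there is none. Each of these distances is positive, so $j(n)\to\infty$.

Use the grid rule with $G_n=G^{(j(n))}$. By (2), the regret is $o(n)$. Every $\mu_*\in M$ lies in $C_{j(n)}$ for large $n$, so (3) holds. Theorem 1 then gives efficiency. ∎

## Appendix E Proof of Theorem 4

The upper bound is Theorem 2 with $\rho_n=\max\{\mu_*-2w_n,0\}$.

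For the lower bound, embed the instance in a segment. For an integer $k\ge1$, put
$$\omega_{n,k}=\sqrt{\frac{\log n}{2kbn}}.$$
If $n\ge(4b)^{2k}$ and $0<\delta\le\omega_{n,k}$, then
$$n^{1-1/k}\,b\,e^{bn\delta^2}\le b\,n^{1-1/(2k)}\le n/4.\tag{7}$$
A weakly steady policy has $v_n(\mu_*)\le n^{1-1/k}$ for some $k$ and all large $n$. Apply Lemma 3 with $z'=\mu_*$ and $z=\mu_*-\omega_{n,k}$. Since $r_n(z)\ge0$, we get $r_n(\mu_*)\ge n\omega_{n,k}/2$. ∎

## Appendix F Proof of Theorem 5

Put $d_n=R_n/n$. The sequence $w_n$ decreases for $n\ge3$, and $w_n-w_{n+1}\sim w_n/(2n)$. Hence (4) converges if and only if
$$\sum_{n\ge3}\frac{w_n-w_{n+1}}{d_n}<\infty.\tag{8}$$

**Part (a).** Let $j(n)$ be the least integer $j\ge0$ with $2^{-j}\le d_n$. Use the grid $G_n=2^{-j(n)}\mathbb Z\cap[0,1]$. Since $d_n$ is nonincreasing,
$$\frac{w_n}{d_n}\le\sum_{t\ge n}\frac{w_t-w_{t+1}}{d_t}\to0 .$$
So (2) bounds the regret by $(1+o(1))R_n$.

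Let $n_j$ be the first $n\ge3$ with $j(n)\ge j$, and set
$$E_j=\bigcup_{l=0}^{2^j-1}\big[l2^{-j},\ l2^{-j}+4w_{n_j}\big],\qquad E=\limsup_jE_j .$$
If $G_n$ meets $[\mu_*-4w_n,\mu_*)$, then $\mu_*\in E_{j(n)}$. Since $j(n)\to\infty$, condition (3) holds for all $\mu_*\notin E$. Moreover,
$$\sum_j2^jw_{n_j}=\sum_{n\ge3}(w_n-w_{n+1})\sum_{j\le j(n)}2^j .$$
The inner sum is at most $4/d_n$ for large $n$, so this series converges by (8). The Borel–Cantelli lemma shows that $E$ is null.

**Part (b).** The set in question is the union of the closed sets
$$A_k=\{z\in I:\ v_n(z)\le n^{1-1/k}\text{ and }r_n(z)\le kR_n\text{ for all }n\ge k\}.$$
A *gap* of $A_k$ is a bounded component of $\mathbb R\setminus A_k$. The following claim does not depend on whether (4) converges.

*Claim.* For $n\ge\max\{k,(4b)^{2k}\}$, any two points of $A_k$ more than $2kd_n$ apart are separated by a gap longer than $\omega_{n,k}$.

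To prove it, suppose that no such gap separates the points $z<z'$ of $A_k$. Starting at $z$, repeatedly move to the largest point of $A_k\cap[z,z']$ that is at most $\omega_{n,k}$ to the right. Until $z'$ is reached, each move advances, and two consecutive moves advance by more than $\omega_{n,k}$. So $z'$ is reached in finitely many moves. Applying Lemma 3 and (7) to each move gives
$$n(z'-z)/2\le r_n(z')-r_n(z)\le kR_n .$$
Thus $z'-z\le2kd_n$, which proves the claim.

Let $\mathcal N(w)$ be the number of gaps of $A_k$ longer than $w$. By the claim, $A_k$ splits into $\mathcal N(\omega_{n,k})+1$ pieces of diameter at most $2kd_n$. Its Lebesgue measure therefore satisfies $|A_k|\le2kd_n(\mathcal N(\omega_{n,k})+1)$. The gaps have total length at most 1. Summing over all sufficiently large $n$, we obtain
$$1\ge\int_0^\infty\mathcal N(w)\,dw\ge\sum_n(\omega_{n,k}-\omega_{n+1,k})\Big(\frac{|A_k|}{2kd_n}-1\Big).$$
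For fixed $k$, $\omega_{n,k}$ is a constant multiple of $w_n$. Divergence of the series in (8) thus forces $|A_k|=0$ for every $k$. ∎

## Appendix G Proof of Theorem 6

**Upper bound.** Here $d_n=n^{\beta-1}$, so the indices in Appendix F satisfy $n_j>2^{(j-1)/(1-\beta)}$ for $j\ge1$. Hence $w_{n_j}=O\big(\sqrt j\,2^{-j/(2(1-\beta))}\big)$, and $\sum_j2^jw_{n_j}^s<\infty$ for every $s>2(1-\beta)$. For each $J$, the intervals forming the sets $E_j$ with $j\ge J$ cover $E$. Letting $J\to\infty$ shows that $E$ has zero $s$-dimensional Hausdorff measure.

**Lower bound.** We use the following estimate (Falconer, 2003, Example 4.6). Consider nested finite unions of disjoint closed intervals whose lengths tend to zero. Suppose that each interval of level $k-1$ contains at least $q_k\ge2$ intervals of level $k$, separated by gaps of length at least $e_k$, where $0<e_{k+1}<e_k$. Then the intersection has Hausdorff dimension at least
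$$\liminf_k\frac{\log(q_1\cdots q_{k-1})}{-\log(q_ke_k)}.\tag{9}$$

Let $A_k$ be as in Appendix F. For fixed $k$ and large $n$, every closed interval $J\subset I$ of length $3kn^{\beta-1}$ contains a closed interval of length $n^{-1/2}$ that misses $A_k$. Otherwise, $A_k\cap J$ would have diameter at least $3kn^{\beta-1}-2n^{-1/2}>2kd_n$ and no gap longer than $n^{-1/2}\le\omega_{n,k}$. This contradicts the claim in Appendix F.

Start from $I$, with $\ell_0=|I|$. Given $\ell_{k-1}$, set
$$e_k=3kN_k^{\beta-1},\qquad q_k=\Big\lfloor\frac{\ell_{k-1}}{2e_k}\Big\rfloor,\qquad\ell_k=N_k^{-1/2}.$$
Choose $N_k$ so large that the preceding paragraph applies with $n=N_k$, that $q_k\ge2$, and that $\log q_k\ge(1-\beta-1/k)\log N_k$.

In each interval of level $k-1$, place $q_k$ intervals of length $e_k$, separated by gaps of length $e_k$. Inside each of these, retain a closed interval of length $\ell_k$ that misses $A_k$. The retained intervals form level $k$.

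We have $e_{k+1}\le\ell_k/4<e_k$ and $\ell_{k-1}/4\le q_ke_k<1$. So (9) is at least
$$\liminf_k\frac{\log q_{k-1}}{\tfrac12\log N_{k-1}+\log4}\ge2(1-\beta).$$
The intersection misses every $A_k$. At each of its points, the policy is therefore not weakly steady or its regret is not $O(n^\beta)$. ∎
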